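# The Best Learned Optimizer with Subquadratic Memory for Strongly Convex Parametric Problems with a Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest mean square error that a learned optimizer can reach in $K$ iterations on the parametric problem of minimizing $f(Az,x)+g(z,x)$. Here $f$ is smooth and convex, $g$ is strongly convex, and neither needs to be quadratic or separable. The matrix $A$ is Gaussian and common to all instances. The parameter $x$ is independent of $A$, enters in a Lipschitz way, and has a concentrated distribution. We fix $K$ and let the dimension $n$ grow. The optimizer may have any architecture, unlimited training data, and $o(n^2)$ bits of weights, and each iteration makes a bounded number of products with $A$ and $A^T$. The optimal error $\varepsilon_K$ is given by a scalar recursion. A primal-dual method with two shared step sizes, started at the solution of one training instance, has asymptotic error exactly $2\varepsilon_K$ for every $K$. Averaging runs started at $N$ training solutions gives $(1+1/N)\varepsilon_K$. One further instance suffices to learn step sizes that meet the factor of two. When the multipliers are bounded, the comparison extends to hard constraints, up to an arbitrarily small additive error.

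## 1 Introduction

We study families of convex problems

$$\text{minimize}\quad f(Az,x)+g(z,x), \tag{1}$$

with decision variable $z\in\mathbf R^n$ and parameter $x\sim\mathcal X$. The matrix $A\in\mathbf R^{m\times n}$ does not change between instances. A solver may therefore be trained offline, and is then given a small number $K$ of iterations to approximate the solution $z^\star(x)$ of each new instance.

**Learning to optimize.** Learned solvers range from tuned classical methods to large neural networks [2]. Sambharya and Stellato [21] propose one of the smallest architectures, learning algorithm hyperparameters (LAH). It learns a few scalars per iteration, shared by all instances, by minimizing the mean square distance to $z^\star(x)$. In their experiments, LAH trained on ten instances outperforms networks with millions of weights trained on ten thousand. They also identify the choice of architecture as an open problem.

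This leaves a basic question. A better network might outperform LAH by a wide margin, or there might be almost nothing more to learn. To decide, one must solve their training problem over all architectures at once. We do so when $A$ is Gaussian.

**Contributions.** Our results hold for fixed $K$ as $n\to\infty$. They require Assumption 1: Gaussian $A$, smooth $f$, strongly convex $g$, and a concentrated parameter that is independent of $A$ and enters in a Lipschitz way.

- We compute the least error $\varepsilon_K$ of any optimizer with $o(n^2)$ bits of weights that accesses $A$ online through $K$ iterations of matrix-vector products (Theorems 2 and 3). Its updates need not be linear or even continuous.
- We show that two constant step sizes and $N$ stored training solutions give error $(1+1/N)\varepsilon_K$, using $N$ parallel runs (Theorem 3). One instance gives a factor of $2$, and ten give $1.1$.
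- We extend this comparison to hard constraints with bounded multipliers, up to an arbitrarily small additive error (Theorem 4).
- We show that minimizing the LAH loss on one more instance yields step sizes that meet the factor of two on unseen data (Theorem 5).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $P_S$ for the orthogonal projector onto $S$, and $P_S^\perp=I-P_S$. Gradients and conjugates $f^*,g^*$ refer to the first argument. The letter $Z$ denotes an independent standard Gaussian vector of the appropriate size. A term $o_P(1)$ tends to zero in probability as $n\to\infty$.

## 2 Related work

**Learned optimizers.** Existing architectures learn dense matrices [13], warm starts [20], or scalar hyperparameters [1, 21]. For the lasso, Ablin et al. [1] show that the deep layers of a convergent unrolled network can only learn a step size. That result concerns one architecture in the limit of many layers. Pan et al. [17] study trade-offs between offline memory and online computation in parametric optimization. We compute the optimum over all architectures of subquadratic size at each finite depth.

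**Oracle complexity.** Classical lower bounds concern the worst instance of a class [16]. Sharp average-case results are known for quadratic objectives [18]. For linear systems, there are lower bounds against arbitrary randomized matrix-vector algorithms [8, 11], and those of [11] determine the worst-case number of products within a factor of four. These results do not allow training on $A$. We are not aware of an earlier exact average-case complexity for the non-quadratic problems (1), even without training.

**Approximate message passing.** The closest results to ours are those of Celentano, Montanari, and Wu [9] and Montanari and Wu [15]. They find the least error with which a first-order method with Lipschitz updates can estimate a planted signal. Our target is the minimizer, which is itself a function of $A$, and our algorithms may be discontinuous and may have weights computed from $A$.

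Our upper bound builds on known tools. Equations of the form (5) describe regularized estimators [4, 12, 23], and related fixed points describe correlations between estimators [5]. The link between message passing and the Arrow–Hurwicz method appears in [19]. Lemma 8 is a form of state evolution [6, 7], and running it in a stationary regime is an idea of [7, 12]. The orthogonalization of queries and the explicit Gaussian representation follow [7, 14, 15]. Our treatment of the weights is inspired by presampling in cryptography [10, 24].

## 3 Learned optimizer framework

**The parametric family.** The functions $f,g$ and the distribution $\mathcal X$ are deterministic and may depend on $n$.

**Assumption 1.** The ratio $m/n$ stays between two positive constants. There are constants $\mu,C>0$, independent of $n$, such that the following hold.

- **(a)** The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$, and $x\sim\mathcal X$ is independent of $A$.
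- **(b)** The function $g(\cdot,x)$ is closed, proper, and $\mu$-strongly convex. The function $f(\cdot,x)$ is convex with $(1/\mu)$-Lipschitz gradient.
- **(c)** The maps $\nabla g^*(u,x)$ and $\nabla f(v,x)$ are $C$-Lipschitz in $x$, and $\mathbf E\|\nabla g^*(0,x)\|^2+\mathbf E\|\nabla f(0,x)\|^2\le Cn$.
- **(d)** Whenever $r=o(n)$, we have $\mathbf E\|\Phi(x)-\mathbf E\Phi(x)\|^2=o(n)$, uniformly over $1$-Lipschitz maps $\Phi$ with values in $\mathbf R^r$.

The Lipschitz condition in (c) holds for every problem $f_0(Az-b)+g_0(z)+c^Tz$ that satisfies (b), with $x=(b,c)$. The function $g_0$ may contain nonsmooth penalties and arbitrary convex constraints.

Condition (d) excludes families whose variation lies in a few directions. By the Gaussian Poincaré inequality, it holds for Gaussian parameters with bounded covariance norm. It also holds when $x$ consists of $O(n)$ independent coordinates, or blocks, drawn from finitely many fixed laws with finite variance. To see this, write each block as a function of a Gaussian variable, and approximate that function within $\gamma$ in $L^2$ by a Lipschitz one. The variance in (d) is then $O_\gamma(r)+O(\gamma^2n)$.

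**Running a learned optimizer.** Fix integers $K\ge0$ and $\ell\ge1$. A *learned optimizer with $K$ iterations and width $\ell$* has two stages.

- **Offline.** It sees $A$ and any amount of training data, and produces weights $W$ consisting of $o(n^2)$ bits. The test parameter $x$ is independent of $(A,W)$.
- **Online.** It receives $W$ and $x$. In each iteration it makes up to $\ell$ products with $A$, followed by up to $\ell$ products with $A^T$. It then returns a vector $\hat z(x)$.

The queries and the output are arbitrary measurable, possibly randomized, functions of everything seen so far online. The optimizer knows $f$, $g$, and $\mathcal X$, and all other computation is free. One gradient of $z\mapsto f(Az,x)$ costs one iteration of width one.

The class includes momentum, quasi-Newton methods, learned warm starts, learned diagonal metrics, and recurrent networks within the memory budget. It excludes dense learned matrices and cached dense factorizations that depend on $A$.

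**The training problem.** We use the loss of [21], normalized by the dimension:

$$\text{minimize}\quad \tfrac1n\,\mathbf E\|\hat z(x)-z^\star(x)\|^2\quad\text{over all learned optimizers with }K\text{ iterations}. \tag{2}$$

## 4 A primal-dual method and its hyperparameters

For $\alpha,\beta\ge0$, define

$$\begin{aligned}\eta_\alpha(u,x)&=\operatorname*{argmin}_z\ g(z,x)+\tfrac\alpha2\|z\|^2-u^Tz,\\ \psi_\beta(v,x)&=\operatorname*{argmin}_y\ f^*(y,x)+\tfrac\beta2\|y\|^2-v^Ty.\end{aligned} \tag{3}$$

The Arrow–Hurwicz method [3], with primal step size $1/\alpha$ and dual step size $1/\beta$, starts at $(z^{-1},y^{-1})$ and iterates

$$\begin{aligned}u^k&=\alpha z^{k-1}-A^Ty^{k-1}, & z^k&=\eta_\alpha(u^k,x),\\ v^k&=\beta y^{k-1}+Az^k, & y^k&=\psi_\beta(v^k,x).\end{aligned} \tag{4}$$

Its fixed point is the primal-dual solution $(z^\star,y^\star)$, where $y^\star=\nabla f(Az^\star,x)$. If $u^0$ is computed offline, then $z^K$ costs $K$ iterations of width one.

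**Choosing the hyperparameters.** We choose $\alpha,\beta$ and two scales $\sigma,\tau\ge0$ to satisfy

$$\begin{aligned}\tau^2&=\tfrac1n\mathbf E\|\eta_\alpha(\sigma Z,x)\|^2, & \sigma\beta&=\tfrac1n\mathbf E\langle Z,\eta_\alpha(\sigma Z,x)\rangle,\\ \sigma^2&=\tfrac1n\mathbf E\|\psi_\beta(\tau Z,x)\|^2, & \tau\alpha&=\tfrac1n\mathbf E\langle Z,\psi_\beta(\tau Z,x)\rangle.\end{aligned} \tag{5}$$

These equations do not involve $A$. We write $\eta=\eta_\alpha$ and $\psi=\psi_\beta$ for the resulting maps.

For $p\in[0,\sigma^2]$, let $u,u'$ be centered jointly Gaussian vectors with covariance $\sigma^2I$ and cross-covariance $pI$. Let $x,x'$ be independent parameters, and set

$$F(p)=\tfrac1n\mathbf E\langle\eta(u,x),\eta(u',x)\rangle,\qquad \bar F(p)=\tfrac1n\mathbf E\langle\eta(u,x),\eta(u',x')\rangle.$$

Define $G$ and $\bar G$ on $[0,\tau^2]$ in the same way, with $(\psi,\tau)$ in place of $(\eta,\sigma)$.

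**Theorem 1.** *Under Assumption 1, system (5) has a solution with $\alpha\le m/(n\mu)$, $\beta\le1/\mu$, and $\sigma,\tau=O(1)$. For any such solution, the maps $F,\bar F:[0,\sigma^2]\to[0,\tau^2]$ and $G,\bar G:[0,\tau^2]\to[0,\sigma^2]$ are nondecreasing, convex, and $O(1)$-Lipschitz. Moreover, $F(\sigma^2)=\tau^2$ and $G(\tau^2)=\sigma^2$. The maps $G\circ F$, $F\circ G$, and $\bar G\circ\bar F$ are contractions with factor $\rho_0=1/(1+\mu^2)$.*

The proof is in Appendix A.2. We fix one such solution for each $n$. Let $p_0$ be the fixed point of $\bar G\circ\bar F$, and define

$$q_k=F(p_k),\qquad p_{k+1}=G(q_k),\qquad \varepsilon_k=\tau^2-q_k. \tag{6}$$

## 5 Solving the training problem

We show that the value of problem (2) is asymptotically $\varepsilon_K$. Section 5.1 gives the lower bound, Section 5.2 the matching algorithms, and Section 5.3 the extension to constraints.

### 5.1 A lower bound for all architectures

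**Theorem 2.** *Under Assumption 1, every learned optimizer with a fixed number $K$ of iterations, fixed width, and $o(n^2)$ bits of weights satisfies*

$$\tfrac1n\|\hat z(x)-z^\star(x)\|^2\ge\varepsilon_K-o_P(1).$$

*In particular, its loss in (2) is at least $\varepsilon_K-o(1)$.*

The proof is in Appendix A.5. We first show that, apart from a low-rank term, the products made on a new instance return fresh Gaussian vectors, whatever the weights are. The solution is approximately $\eta$ applied to a mean vector plus a linear combination of these Gaussian vectors. Only some of them have been revealed after $k$ iterations, and the recursion (6) bounds the variance that they can explain.

The memory restriction has the right order. A $\gamma$-net of a bounded spectral-norm ball has $\exp(O_\gamma(n^2))$ points. With $O_\gamma(n^2)$ bits, an optimizer can therefore store $A$ to accuracy $\gamma$. By (8) below, it then reaches error $O(\gamma^2)$ with high probability, without any products.

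### 5.2 Attaining the bound with shared hyperparameters

Let $x_1,\dots,x_N\sim\mathcal X$ be independent training parameters. Define the smoothed maps

$$\eta^{(k)}(u,x)=\mathbf E_Z\,\eta\big(u+\sqrt{\sigma^2-p_k}\,Z,\,x\big),\qquad \psi^{(k)}(v,x)=\mathbf E_Z\,\psi\big(v+\sqrt{\tau^2-q_k}\,Z,\,x\big).$$

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $K\ge0$ and $N\ge1$.*

*(i) Run (4) on the test parameter $x$ from each of the points $(z^\star(x_l),y^\star(x_l))$. The average $\hat z$ of the $N$ iterates $z^K$ satisfies*

$$\tfrac1n\|\hat z-z^\star(x)\|^2=\Big(1+\frac1N\Big)\varepsilon_K+o_P(1).$$

*(ii) Run (4) once, from the average of these $N$ points, using $\eta^{(k)}$ and $\psi^{(k)}$ in step $k$. Then*

$$\tfrac1n\|z^K-z^\star(x)\|^2\le\varepsilon_K+C_KN^{-1/2}+o_P(1),$$

*where $C_K$ does not depend on $N$ or $n$. Both statements also hold in expectation, with $o(1)$ in place of $o_P(1)$.*

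The proof is in Appendix A.6. The first method has width $N$ and the second has width one. After rounding, each needs $O(n\log n)$ bits. Since $N$ is arbitrary in (ii), $\varepsilon_K$ is the asymptotic value of (2) for every fixed width. Raising the memory from order $n\log n$ to any $o(n^2)$ gains nothing.

The factor in (i) has a simple interpretation. Each run has the error of a random draw from the conditional law of $z^\star(x)$, given the most informative $K$ iterations. The best optimizer has the error of the conditional mean, which is half as large.

**The optimal linear rate.** Suppose that $\varepsilon_0>0$. The slope of the convex map $F\circ G$ at its fixed point $\tau^2$ is

$$\rho=\Big(\tfrac1n\mathbf E\|\nabla\eta(\sigma Z,x)\|_F^2\Big)\Big(\tfrac1n\mathbf E\|\nabla\psi(\tau Z,x)\|_F^2\Big), \tag{7}$$

as computed in Appendix A.2. If $\rho>0$, convexity implies that $\varepsilon_{K+1}/\varepsilon_K$ is nondecreasing with limit $\rho$. Thus, in the large-$n$ limit, a single run of (4) matches any optimizer in our class after $\lceil\log2/\log(1/\rho)\rceil$ extra iterations. Knowledge of $A$ acquired in training enters (6) only through the initial value $p_0$. It does not affect $\rho$, which agrees with the remark in [21] that learned warm starts have little effect on tail convergence.

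### 5.3 Hard constraints

Consider minimizing $g(z,x)$ subject to $Az\in\mathcal C(x)$, where $\mathcal C(x)$ is nonempty, closed, and convex. We add a third hyperparameter $\nu>0$ and run the method with $f(v,x)=\operatorname{dist}(v,\mathcal C(x))^2/(2\nu)$.

**Theorem 4.** *Let $A$, $g$, and $\mathcal X$ satisfy Assumption 1. Suppose that the projection onto $\mathcal C(x)$ is $C$-Lipschitz in $x$, and that $\mathbf E\operatorname{dist}(0,\mathcal C(x))^2\le Cn$. Suppose also that, with probability tending to one, the constrained problem has a solution $z^\star$ with a multiplier satisfying $\|y^\star\|\le C\sqrt n$.*

*Then for each $\gamma>0$ there is a $\nu>0$ with the following property. For fixed $K$ and $N$, the output $\hat z_\nu$ of Theorem 3(i) and the output $\hat z$ of any learned optimizer as in Theorem 2 satisfy*

$$\|\hat z_\nu-z^\star\|\le\sqrt{1+1/N}\,\|\hat z-z^\star\|+\gamma\sqrt n$$

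*with probability tending to one.*

The proof is in Appendix A.7. The projection is Lipschitz in $x$ for the two constraint types in [21]: lower and upper bounds on $Az$, and $b-Az\in\mathcal K$ for a fixed cone $\mathcal K$.

## 6 Generalization from a single training instance

One does not have to solve (5). Following LAH, allow a schedule $\theta=(\alpha_k,\beta_k)_{k=0}^K$ in (4), with all entries in $[0,\Lambda]$ for a constant $\Lambda\ge\max\{1,m/n\}/\mu$. Let $z_\theta^K(x)$ be the resulting iterate, started at the primal-dual solution for $x_1$.

**Theorem 5.** *Suppose that Assumption 1 holds, and fix $K$. Let $\hat\theta$ minimize $\|z_\theta^K(x_2)-z^\star(x_2)\|^2$. For an independent test parameter $x$,*

$$\tfrac1n\|z_{\hat\theta}^K(x)-z^\star(x)\|^2\le2\varepsilon_K+o_P(1).$$

The proof is in Appendix A.8.

## 7 Examples

Let $\delta=m/n$ be constant. For separable families with i.i.d. parameters, the quantities in (5)–(7) reduce to scalar expectations that do not depend on $n$.

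**Ridge regression.** Take $f(v,x)=\frac12\|v-x\|^2$ and $g(z)=\frac\lambda2\|z\|^2$, with $x\sim\mathcal N(0,I)$. Up to normalization, this is the first example of [21]. System (5) gives $\beta=1/(\alpha+\lambda)$ and $\alpha=\delta/(1+\beta)$. We find $p_0=0$ and $F(G(q))=\rho(q+1)$, so

$$\rho=\frac1\delta\Big(\frac{\alpha}{\alpha+\lambda}\Big)^2,\qquad \varepsilon_K=\frac{\rho^{K+1}}{1-\rho}.$$

**Elastic net and box constraints.** Add an $\ell_1$ penalty or a fixed interval constraint to each coordinate of $g$. The derivative of each coordinate of $\eta$ is now $0$ or $1/(\alpha+\lambda)$. Let $\pi$ be the probability of the second value at a $\mathcal N(0,\sigma^2)$ input. Then $\beta=\pi/(\alpha+\lambda)$, $\alpha=\delta/(1+\beta)$, and

$$\rho=\frac\pi\delta\Big(\frac{\alpha}{\alpha+\lambda}\Big)^2.$$

The optimal factor is thus at most $\pi/\delta$, however small $\lambda>0$ is.

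**Cases not covered.** We do not treat non-Gaussian matrices, objectives that lack a strongly convex $g$, or parameters generated from $A$. In particular, the lasso experiment of [21] lies outside our assumptions. We also make no claim about (4) as $K\to\infty$ with $n$ fixed. As in LAH, convergence in that limit can be ensured by switching to a convergent method after the learned iterations.

## References

[1] P. Ablin, T. Moreau, M. Massias, A. Gramfort. Learning step sizes for unfolded sparse coding. *NeurIPS*, 2019.

[2] B. Amos. Tutorial on amortized optimization. *Found. Trends Mach. Learn.*, 2023.

[3] K. Arrow, L. Hurwicz, H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford, 1958.

[4] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012.

[5] P. Bellec, T. Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. Preprint, 2024.

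[6] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.

[7] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[8] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[9] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[10] S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

[11] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. *COLT*, 2026.

[12] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, 2016.

[13] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

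[14] G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. Preprint, 2022.

[15] A. Montanari, Y. Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. *Inf. Inference*, 2024.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

[18] F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.

[19] S. Rangan, P. Schniter, A. Fletcher, S. Sarkar. On the convergence of approximate message passing with arbitrary matrices. *IEEE Trans. Inf. Theory*, 2019.

[20] R. Sambharya, G. Hall, B. Amos, B. Stellato. Learning to warm-start fixed-point optimization algorithms. *J. Mach. Learn. Res.*, 2024.

[21] R. Sambharya, B. Stellato. Learning algorithm hyperparameters for fast parametric convex optimization. arXiv:2411.15717, 2024.

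[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[23] C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 2018.

[24] D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

## A Proofs

### A.1 Preliminaries

For random vectors, $w\approx w'$ means $\|w-w'\|=o_P(\sqrt n)$. The norm $\|A\|$ has bounded moments of every order, and $\|A\|\le R$ with probability tending to one for some constant $R$. Lipschitz bounds that involve $A$ are understood on this event.

**Resolvents.** The map $\eta_\alpha(\cdot,x)$ is the gradient of the conjugate of an $(\alpha+\mu)$-strongly convex function. Hence

$$(\alpha+\mu)\|\eta_\alpha(u,x)-\eta_\alpha(u',x)\|^2\le\langle u-u',\eta_\alpha(u,x)-\eta_\alpha(u',x)\rangle.$$

Comparing objective values in (3) gives $\|\eta_\alpha(0,x)\|\le\|\eta_0(0,x)\|$. Also, $z=\eta_\alpha(u,x)$ if and only if $z=\eta_{\alpha'}(u+(\alpha'-\alpha)z,x)$. This gives

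$$\|\eta_\alpha(u,x)-\eta_{\alpha'}(u,x)\|\le|\alpha-\alpha'|\,\|z\|/\mu.$$

The map $\eta_\alpha$ is $2C$-Lipschitz in $x$. Indeed, $\eta_0=\nabla g^*$, so the point $z'=\eta_0(u-\alpha z,x')$ is within $C\|x-x'\|$ of $z$, and it equals $\eta_\alpha(u+\alpha(z'-z),x')$. The same facts hold for $\psi_\beta$, with $\psi_0=\nabla f$.

**Stability.** The operator $M(z,y)=(\partial g(z,x)+A^Ty,\ \partial f^*(y,x)-Az)$ is $\mu$-strongly monotone, so

$$\|(z,y)-(z^\star,y^\star)\|\le\operatorname{dist}(0,M(z,y))/\mu. \tag{8}$$

Apply (8) with parameter $x'$ at the point $(\eta_0(-A^Ty^\star(x),x'),\psi_0(Az^\star(x),x'))$. It follows that the solution is $O(1)$-Lipschitz in the parameter.

**Concentration.** Let $w$ consist of a fixed number of independent parameters and standard Gaussian vectors. By the Gaussian Poincaré and Efron–Stein inequalities, Assumption 1(d) holds for $w$.

A *test function* is a deterministic real function with Lipschitz constant $O(n^{-1/2})$. Every test function of $w$ has variance $o(1)$. Suppose that $\Phi,\Psi$ are $O(1)$-Lipschitz with $\mathbf E\|\Phi(w)\|^2+\mathbf E\|\Psi(w)\|^2=O(n)$. Using the test functions $\|\Phi\pm\Psi\|/\sqrt n$, we see that $\langle\Phi(w),\Psi(w)\rangle/n$ is within $o_P(1)$ of its mean.

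We also use the following *net argument*. Suppose that a quantity indexed by a vector $a$ of fixed dimension is $o_P(1)$ for each deterministic $a$. Suppose also that it is Lipschitz in $a$ on bounded sets, with a constant that is bounded in probability. A finite net shows that it is $o_P(1)$ uniformly on bounded sets. We may then substitute any random $a$ that is bounded in probability.

### A.2 Proof of Theorem 1

Consider the box $\alpha\in[0,m/(n\mu)]$, $\beta\in[0,1/\mu]$, $\sigma,\tau\in[\gamma,B]$, where $0<\gamma\le1<B$. The right-hand sides of (5) define updated values $\hat\tau,\hat\beta,\hat\sigma,\hat\alpha$, obtained by taking square roots and by dividing by $\sigma$ and $\tau$. Clip $\hat\sigma$ and $\hat\tau$ to $[\gamma,B]$. By Appendix A.1, this is a continuous map of the box into itself, so Brouwer's theorem gives a fixed point.

At that point, the first resolvent inequality gives

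$$\tfrac1n\mathbf E\|\eta_\alpha(\sigma Z,x)-\eta_\alpha(0,x)\|^2\le\frac{\sigma^2\beta}{\alpha+\mu}.$$

Together with the analogous bound for $\psi_\beta$, this yields

$$\hat\tau\le\sqrt C+\sigma\sqrt{\frac{\beta}{\alpha+\mu}},\qquad \hat\sigma\le\sqrt C+\tau\sqrt{\frac{\alpha}{\beta+\mu}}.$$

We have $\tau\le\hat\tau+1$, $\sigma\le\hat\sigma+1$, and

$$\frac{\alpha\beta}{(\alpha+\mu)(\beta+\mu)}\le\frac\beta{\beta+\mu}\le\rho_0<1. \tag{9}$$

Thus $\sigma,\tau,\hat\sigma,\hat\tau$ are bounded independently of $\gamma$, $B$, and $n$. For large $B$ the upper clipping is inactive. Letting $\gamma\to0$ along a convergent subsequence gives a solution of (5).

If $\sigma=0$, the domain of $F$ and $\bar F$ is a point and the claims about them are immediate. Otherwise, the Hermite expansion of $\eta(\sigma Z,x)$ gives $F(p)=\sum_{j\ge0}c_j(p/\sigma^2)^j$, where $c_j\ge0$ and $\sum_jc_j=\tau^2$. The Jacobian of $\eta$ is symmetric with eigenvalues in $[0,1/(\alpha+\mu)]$. Gaussian integration by parts therefore gives

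$$F'(\sigma^2)=\tfrac1n\mathbf E\|\nabla\eta\|_F^2\le\frac{\mathbf E\operatorname{tr}\nabla\eta}{n(\alpha+\mu)}=\frac\beta{\alpha+\mu}.$$

By Jensen's inequality, $\bar F$ has an expansion of the same form with coefficients in $[0,c_j]$. The same argument applies to $G$ and $\bar G$, whose slopes are at most $\alpha/(\beta+\mu)$. Inequality (9) gives the contraction claims. ∎

Below, we extend $F$ and $G$ as constants to the right of their domains.

### A.3 Products on a new instance

The first lemma removes the effect of the weights. It uses Talagrand's inequality [22]: a probability law with relative entropy $D$ with respect to a standard Gaussian can be coupled to that Gaussian with mean square distance at most $2D$.

**Lemma 6.** *Let $W$ take $\exp(o(n^2))$ values. Consider a procedure that receives $W$ and a random input independent of $(A,W)$, and makes a fixed number $J$ of adaptive products. Product $j$ is with $A$ for $j\in\mathcal R$ and with $A^T$ for $j\in\mathcal L$, where these index sets are fixed. On an enlarged probability space, the following objects exist.*

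- *A $\sigma$-field $\mathcal H$ containing $W$, with $(A,\mathcal H)$ independent of the input, and $\mathcal H$-measurable subspaces $V^\circ\subset\mathbf R^n$ and $U^\circ\subset\mathbf R^m$ of dimension $o(n)$.*
- *A filtration $(\mathcal F_j)$, with $\mathcal F_0$ generated by $\mathcal H$ and the input, such that answer $j$ is $\mathcal F_j$-measurable.*
- *Orthonormal bases $(e_j)_{j\in\mathcal R}$ and $(e_j)_{j\in\mathcal L}$ of subspaces $V\perp V^\circ$ and $U\perp U^\circ$, with $e_j$ being $\mathcal F_{j-1}$-measurable. The queries to $A$ lie in $V^\circ+V$, and those to $A^T$ lie in $U^\circ+U$.*
- *Standard Gaussian vectors $\zeta_j$, each $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$.*

*With*

$$A^\circ=P_{U^\circ}^\perp AP_{V^\circ}^\perp,\qquad X=\frac1{\sqrt n}\sum_{j\in\mathcal R}\zeta_je_j^T,\qquad Y=\frac1{\sqrt n}\sum_{j\in\mathcal L}\zeta_je_j^T,$$

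*they satisfy*

$$\|(A^\circ-X-Y^T)P_V\|+\|P_U(A^\circ-X-Y^T)\|=o_P(1). \tag{10}$$

*If $W$ is constant, we may take $V^\circ$ and $U^\circ$ to be zero.*

*Proof.* Let $D=o(n^2)$ be the logarithm of the number of values of $W$, and set $r=\max\{1,\lceil\sqrt D\rceil\}$. Then $r=o(n)$ and $D/r=o(n)$. Run the procedure successively on $r$ independent inputs, with the same $(A,W)$.

Orthonormalize each query against all earlier directions on the same side, including those of earlier runs. If the query lies in their span, choose a new orthogonal unit vector by a fixed measurable rule. The original answers can be recovered by linearity.

For a new direction $e$ on the right, let $U_-$ be the span of the earlier left directions. The vector $P_{U_-}Ae$ is already known, so the new information is

$$\omega=\sqrt n\,P_{U_-}^\perp Ae.$$

Define $\omega$ symmetrically for left directions.

Let $\mathbf P$ be the joint law of $W$, the inputs, and all the vectors $\omega$, with each input revealed just before its run. Let $\mathbf Q$ be the corresponding law when $W$ is replaced by a copy independent of $A$. Under $\mathbf Q$, the unqueried block of $A$ remains Gaussian given the past. Each $\omega$ is thus conditionally standard Gaussian on its subspace. By data processing,

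$$\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)\le I(A;W)\le D.$$

By the chain rule, there is a run whose $J$ expected conditional relative entropies sum to at most $D/r$. Identify this run with the original one, which has the same law. Let $\mathcal H$ be generated by $W$ and the earlier runs, and let $V^\circ,U^\circ$ be spanned by their directions.

Apply Talagrand's inequality conditionally at each step of the selected run. Realize each coupling with fresh randomness, which leaves the conditional laws of later answers unchanged. Complete the coupled Gaussian with independent coordinates on the missing $o(n)$ dimensions. We obtain $\zeta_j$, independent of the past, with

$$\mathbf E\|\omega_j-\zeta_j\|^2\le2D/r+rJ=o(n).$$

Let $\mathcal F_j$ be generated by $\mathcal F_0$ and $(\omega_i,\zeta_i)_{i\le j}$.

For $i\in\mathcal R$, we have exactly

$$\sqrt n\,A^\circ e_i=\omega_i+\sum_{j\in\mathcal L,\ j<i}e_j\langle\omega_j,e_i\rangle.$$

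Moreover, $\langle\omega_j,e_i\rangle=0$ for $j\in\mathcal L$ with $j>i$. The symmetric identities hold for $i\in\mathcal L$. Hence the left side of (10) vanishes if $X$ and $Y$ are formed from the $\omega_j$. Replacing $\omega_j$ by $\zeta_j$ changes these matrices by $o_P(1)$ in norm. ∎

The norms of $X$ and $Y$ are bounded in probability. If $w$ is $\mathcal F_0$-measurable and $\|w\|/\sqrt n$ is bounded in probability, independence gives $X^Tw\approx0$ or $Y^Tw\approx0$, according to the side on which $w$ lies.

Call a random vector $\bar u$ *Gaussian-like with variance $s^2$* if $\varphi(\bar u)=\mathbf E\varphi(sZ)+o_P(1)$ for every test function $\varphi$. Here $s$ is deterministic and bounded.

**Lemma 7.** *In the setting of Lemma 6, let $x\sim\mathcal X$ be part of the input. Let $\bar u$ be $\mathcal H$-measurable and Gaussian-like with variance $s^2$. Let $a=(a_j)_{j\in\mathcal L}$ be any random vector with $s^2+\|a\|^2=\sigma^2+o_P(1)$, and suppose that*

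$$z\approx\eta\Big(\bar u+\sum_{j\in\mathcal L}a_j\zeta_j,\ x\Big).$$

*(a) We have $\|z\|^2/n=\tau^2+o_P(1)$ and $\langle\zeta_j,z\rangle/n=\beta a_j+o_P(1)$.*

*(b) For each time $i$ there is a vector $\check z$ such that*

$$\tfrac1n\|\check z\|^2=F\Big(s^2+\sum_{j\le i}a_j^2\Big)+o_P(1)$$

*and $\langle e,z-\check z\rangle=o_P(\sqrt n)$ for every $\mathcal F_i$-measurable unit vector $e$.*

*The same statements hold with $(\mathcal R,\psi,\tau,\sigma,\alpha,G)$ in place of $(\mathcal L,\eta,\sigma,\tau,\beta,F)$.*

*Proof.* First let $a$ be deterministic. Set

$$z_a=\eta\Big(\bar u+\sum_ja_j\zeta_j,\ x\Big),\qquad \check z_a=\mathbf E[z_a\mid\mathcal F_i],\qquad \varsigma^2=s^2+\|a\|^2.$$

The vectors $\bar u$, $x$, and $\zeta_j$ are independent. Given $\bar u$, any test function of them concentrates around its conditional mean, which is a test function of $\bar u$. We may therefore compute normalized norms and inner products, up to $o_P(1)$, by replacing $\bar u$ with $sZ$ and taking expectations.

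After this replacement, the argument of $\eta$ has the form $\varsigma Z'$ with $Z'$ standard Gaussian. The mean of $\|z_a\|^2/n$ is thus $\tau^2+O(|\varsigma-\sigma|)$. If $\varsigma>0$, regressing $\zeta_j$ on $Z'$ shows that the mean of $\langle\zeta_j,z_a\rangle/n$ is

$$\frac{a_j}{\varsigma}\cdot\frac1n\mathbf E\langle Z',\eta(\varsigma Z',x)\rangle=\beta a_j+O(|\varsigma-\sigma|).$$

Here we used (5) and $|a_j|\le\varsigma$. If $\varsigma=0$, both this mean and $a_j$ vanish.

The mean of $\|\check z_a\|^2/n$ is the expected normalized inner product of two copies of $z_a$ that share $x$, $\bar u$, and $(\zeta_j)_{j\le i}$. Their Gaussian arguments have variance $\varsigma^2$ and covariance $s^2+\sum_{j\le i}a_j^2$. This differs from the stated value of $F$ by an amount that tends to zero with $|\varsigma-\sigma|$, uniformly in $n$.

Finally, given $\mathcal F_i$, the variable $\langle e,z_a-\check z_a\rangle$ has mean zero. Its variance is $O(1)$ by the Gaussian Poincaré inequality.

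The net argument makes the concentration statements uniform in $a$. Substituting the random coefficients proves the lemma. ∎

The coefficients in Lemma 7 may depend on all the answers, including those after time $i$.

### A.4 State evolution

A *chain* is a run of (4) started from

$$z^{-1}=0,\qquad y^{-1}=\sigma\sqrt{n/m}\,\xi,$$

where $\xi$ is a standard Gaussian seed. Different chains have independent seeds. Each step of a chain uses a prescribed member of a finite list $\mathbf x$ of independent parameters.

**Lemma 8.** *Consider a fixed number of chains of fixed length.*

*(a) For $t\ge0$, we have $\|z^t\|^2/n=\tau^2+o_P(1)$ and $\|y^t\|^2/n=\sigma^2+o_P(1)$. Each starting vector $y^{-1}$ has inner product $o_P(n)$ with every other dual iterate.*

*(b) Let $u_1,\dots,u_r$ be vectors $u^t$ from the chains, and let $y_1,\dots,y_r$ be the corresponding vectors $y^{t-1}$. Suppose that $\langle y_i,y_j\rangle/n=\Gamma_{ij}+o_P(1)$ for a deterministic matrix $\Gamma\succeq0$. Then every test function satisfies*

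$$\varphi(u_1,\dots,u_r,\mathbf x)=\mathbf E\varphi(u_1^\circ,\dots,u_r^\circ,\mathbf x)+o_P(1),$$

*where the $u_i^\circ$ are centered and jointly Gaussian, independent of $\mathbf x$, with cross-covariances $\Gamma_{ij}I$. The same holds for the vectors $v^t$ and the corresponding $z^t$.*

*Proof.* Apply Lemma 6, with constant $W$, to the procedure that computes the chains and queries all their iterates. We show by induction along each chain that

$$X^Ty^{t-1}\approx\alpha z^{t-1},\qquad \|y^{t-1}\|^2/n=\sigma^2+o_P(1).$$

This holds at $t=0$ because $y^{-1}$ is $\mathcal F_0$-measurable. If it holds at $t$, then (10) gives

$$u^t\approx\alpha z^{t-1}-X^Ty^{t-1}-Yy^{t-1}\approx-Yy^{t-1}.$$

Apply Lemma 7(a) with $\bar u=0$ and $a_j=-\langle e_j,y^{t-1}\rangle/\sqrt n$. It gives $\|z^t\|^2/n=\tau^2+o_P(1)$ and $Y^Tz^t\approx-\beta y^{t-1}$. Hence

$$v^t\approx\beta y^{t-1}+Xz^t+Y^Tz^t\approx Xz^t.$$

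The dual form of Lemma 7(a) completes the induction.

Each $u_i$ is therefore approximately a linear combination of the $\zeta_j$, and the coefficient vectors have Gram matrix $\Gamma+o_P(1)$. For deterministic coefficients, a test function concentrates around its Gaussian mean. That mean is a Lipschitz function of the square root of the Gram matrix. The net argument now gives (b).

A seed is independent of the other seeds, the parameters, and all the $\zeta_j$. The same net argument gives the last claim of (a). ∎

Part (b) yields the following *overlap rule*. Suppose that two dual iterates have normalized inner product $p+o_P(1)$, with deterministic $p\in[0,\sigma^2]$. The primal iterates that follow them have normalized inner product $F(p)+o_P(1)$ if they use the same parameter, and $\bar F(p)+o_P(1)$ otherwise. The maps $G$ and $\bar G$ play the same role from primal to dual iterates.

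Apply the rule to consecutive iterates of a chain with a single parameter $x$. We obtain

$$\tfrac1n\|y^t-y^{t-1}\|^2=2\big(\sigma^2-(G\circ F)^t(0)\big)+o_P(1)\le2\sigma^2\rho_0^t+o_P(1),$$

and a bound of the same order for $\|z^t-z^{t-1}\|^2/n$. By (4), the set $M(z^t,y^t)$ contains

$$\big(\alpha(z^{t-1}-z^t)+A^T(y^t-y^{t-1}),\ \ \beta(y^{t-1}-y^t)\big).$$

Inequality (8) then gives, with $C_1$ independent of $t$ and $n$,

$$\tfrac1{\sqrt n}\|(z^t,y^t)-(z^\star(x),y^\star(x))\|\le C_1\rho_0^{t/2}+o_P(1). \tag{11}$$

### A.5 Proof of Theorem 2

Fix $T>K$, and take a chain of length $T$ that uses the test parameter $x$ throughout. We first bound the distance from $\hat z$ to $z^T$. A bar denotes conditional expectation given $A$, and a tilde denotes the remainder, so that $z^t=\bar z^t+\tilde z^t$. Both parts satisfy the two linear equations in (4).

**Step 1: the means.** Let $s_t^2=(\bar G\circ\bar F)^t(0)$. Monotonicity gives $s_t^2\le p_0$.

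Take $r$ copies of the chain with independent parameters and seeds. By the overlap rule, their vectors $y^{t-1}$ have pairwise normalized inner products $s_t^2+o_P(1)$. By Lemma 8(b), the average of their vectors $u^t$ is Gaussian-like with variance $s_t^2+(\sigma^2-s_t^2)/r$.

Given $A$, the copies are i.i.d. On $\{\|A\|\le R\}$, the averages are therefore within $O(\sqrt{n/r})$ of the conditional means in $L^2$. Letting $n\to\infty$ and then $r\to\infty$ shows that

$$\bar u^t\text{ is Gaussian-like with variance }s_t^2,\qquad \|\bar y^{t-1}\|^2/n=s_t^2+o_P(1). \tag{12}$$

Likewise, $\bar v^t$ is Gaussian-like with variance $\bar F(s_t^2)$, and $\|\bar z^t\|^2/n=\bar F(s_t^2)+o_P(1)$.

Append all these means to $W$, with entries rounded to multiples of $1/n$. Store zeros instead if $\|A\|>R$. This costs $O(n\log n)$ bits. The rounding errors are negligible under $\approx$, so we treat the means as functions of $W$.

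**Step 2: the fluctuations.** Consider the procedure that first runs the optimizer, padded to exactly $\ell$ products of each type per iteration. It then computes the chain and queries all the vectors $z^t,y^t,\bar z^t,\bar y^t$. Its input consists of $x$, the seed $\xi$, and the optimizer's randomness. Apply Lemma 6 to it.

Given $(A,\mathcal H)$, the vectors $\tilde z^t$ and $\tilde y^t$ are centered $O(1)$-Lipschitz functions of $(x,\xi)$. By Assumption 1(d), any $(A,\mathcal H)$-measurable matrix with bounded norm and rank $o(n)$ maps them to vectors $\approx0$. We apply this to $P_{V^\circ}$, $P_{U^\circ}$, $A-A^\circ$ and its transpose, and the projectors onto the means. With (10), this gives

$$\begin{aligned}\tilde z^t&\approx P_V\tilde z^t, & A\tilde z^t&\approx(X+Y^T)\tilde z^t, & \langle\bar z^t,\tilde z^t\rangle&=o_P(n),\\ \tilde y^t&\approx P_U\tilde y^t, & A^T\tilde y^t&\approx(X^T+Y)\tilde y^t, & \langle\bar y^t,\tilde y^t\rangle&=o_P(n).\end{aligned} \tag{13}$$

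We claim that

$$u^t\approx\bar u^t-Y\tilde y^{t-1},\qquad v^t\approx\bar v^t+X\tilde z^t. \tag{14}$$

Assume inductively that $X^T\tilde y^{t-1}\approx\alpha\tilde z^{t-1}$, which holds at $t=0$. Then (13) gives the first relation in (14).

The coefficients $a_j=-\langle e_j,\tilde y^{t-1}\rangle/\sqrt n$ satisfy $s_t^2+\|a\|^2=\sigma^2+o_P(1)$, by (12), (13), and Lemma 8(a). Lemma 7(a) therefore gives $Y^Tz^t\approx-\beta\tilde y^{t-1}$. Since $\bar z^t$ is $\mathcal F_0$-measurable, we also have $Y^T\tilde z^t\approx-\beta\tilde y^{t-1}$. Hence

$$\tilde v^t=\beta\tilde y^{t-1}+A\tilde z^t\approx X\tilde z^t,$$

which is the second relation. The dual argument gives $X^T\tilde y^t\approx\alpha\tilde z^t$ and completes the induction.

**Step 3: what the queries can capture.** For a subspace $S$ of the appropriate space, define

$$Q_z^t(S)=\frac{\|\bar z^t\|^2+\|P_S\tilde z^t\|^2}{n},\qquad Q_y^t(S)=\frac{\|\bar y^t\|^2+\|P_S\tilde y^t\|^2}{n}.$$

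Let $S\subset\mathbf R^n$ be $\mathcal F_i$-measurable with bounded dimension. Let $U(i)$ be spanned by the $e_j$ with $j\in\mathcal L$ and $j\le i$. By (14), Lemma 7(b) supplies a vector $\check z$ with

$$\|\check z\|^2/n=F\big(Q_y^{t-1}(U(i))\big)+o_P(1),\qquad P_S\tilde z^t\approx P_S(\check z-\bar z^t).$$

The same lemma and (13) give $\langle\check z,\bar z^t\rangle=\|\bar z^t\|^2+o_P(n)$. Thus $\|\check z-\bar z^t\|^2=\|\check z\|^2-\|\bar z^t\|^2+o_P(n)$, and

$$Q_z^t(S)\le F\big(Q_y^{t-1}(U(i))\big)+o_P(1). \tag{15}$$

Define $V(i)$ in the same way from $\mathcal R$. For every $\mathcal F_i$-measurable $S\subset\mathbf R^m$ of bounded dimension, the dual argument gives

$$Q_y^t(S)\le G\big(Q_z^t(V(i))\big)+o_P(1). \tag{16}$$

**Step 4: induction over the optimizer's iterations.** Let $V_k$ and $U_k$ be spanned by the right and left directions $e_j$ of its first $k$ iterations. Set $t_k=T-K+k$. We show that

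$$Q_y^{t_k-1}(U_k)\le p_k+o_P(1),\qquad k=0,\dots,K.$$

For $k=0$, this follows from (12), since $U_0=\{0\}$.

Suppose that it holds for some $k<K$. Apply (15) just after the products with $A$ in iteration $k+1$. At that time $V_{k+1}$ is known, and the left directions span $U_k$. Monotonicity of $F$ gives $Q_z^{t_k}(V_{k+1})\le q_k+o_P(1)$. Next apply (16) at the end of that iteration. It gives $Q_y^{t_k}(U_{k+1})\le p_{k+1}+o_P(1)$, as required.

Finally, apply (15) at the end of iteration $K$, with $S=\operatorname{span}(\hat z-\bar z^T)$. We obtain

$$\tfrac1n\operatorname{dist}(\tilde z^T,S)^2=\tau^2-Q_z^T(S)+o_P(1)\ge\varepsilon_K-o_P(1).$$

Since $\hat z-\bar z^T\in S$, inequality (11) gives

$$\|\hat z-z^\star(x)\|/\sqrt n\ge\sqrt{\varepsilon_K}-C_1\rho_0^{T/2}-o_P(1).$$

The law of the left side does not depend on $T$, and $T$ is arbitrary. This proves the first claim. The claim in expectation follows because the error is nonnegative and $\varepsilon_K$ is bounded. ∎

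### A.6 Proof of Theorem 3

In this proof, the constants in $O(\cdot)$ do not depend on $T$, $N$, or $n$.

**Part (i).** Fix $T\ge1$ and take $N+1$ chains. Chain $0$ uses $x$ throughout. Chain $l\ge1$ uses $x_l$ in steps $0,\dots,T-1$, and uses $x$ afterwards.

By the overlap rule, the vectors $y^{T-1}$ of any two distinct chains have normalized inner product

$$(\bar G\circ\bar F)^T(0)+o_P(1)=p_0+O(\rho_0^T)+o_P(1).$$

From then on, all chains use the same parameter. Their vectors $z^{T+K}$ thus have pairwise normalized inner products $q_K+O(\rho_0^T)+o_P(1)$, and normalized squared norms $\tau^2+o_P(1)$. Expanding the square gives

$$\frac1n\Big\|\frac1N\sum_{l=1}^Nz_l^{T+K}-z_0^{T+K}\Big\|^2=\Big(1+\frac1N\Big)(\tau^2-q_K)+O(\rho_0^T)+o_P(1).$$

By (11), the vector $z_0^{T+K}$ is within $(O(\rho_0^{T/2})+o_P(1))\sqrt n$ of $z^\star(x)$. The pair $(z_l^{T-1},y_l^{T-1})$ is equally close to the solution for $x_l$. The remaining steps of (4) form an $O(1)$-Lipschitz map. Since $T$ is arbitrary, part (i) follows.

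**Part (ii).** The averages over chains $1,\dots,N$ satisfy the linear equations in (4) exactly. By Lemma 8(b), for the purpose of evaluating test functions we may replace the vectors $u_l^{T+k}$ by

$$u_l^\circ=\sqrt p\,Z_0+\sqrt{\sigma^2-p}\,Z_l,\qquad p=p_k+O(\rho_0^T).$$

Given $(Z_0,x)$, the vectors $\eta(u_l^\circ,x)$ are independent with total variance $O(n)$ each. Therefore both

$$\frac1N\sum_l\eta(u_l^\circ,x)\qquad\text{and}\qquad\eta^{(k)}\Big(\frac1N\sum_lu_l^\circ,\ x\Big)$$

are within $O(N^{-1/2}+\rho_0^{T/2})\sqrt n$ of $\eta^{(k)}(\sqrt p\,Z_0,x)$ in $L^2$. The same holds on the dual side.

The averages thus follow the smoothed iteration, up to errors of this size and terms $o_P(\sqrt n)$. The smoothed maps are $(1/\mu)$-Lipschitz and $T$ is arbitrary. Hence the outputs in (i) and (ii) differ by $(O(N^{-1/2})+o_P(1))\sqrt n$, which proves (ii).

**Expectations.** Let $d(x)=\|(\eta_0(0,x),\psi_0(0,x))\|/\sqrt n$. This is a test function with bounded second moment and vanishing variance, so $d(x)^2$ is uniformly integrable. By (8),

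$$\|(z^\star,y^\star)\|/\sqrt n\le(1+\|A\|/\mu)\,d(x).$$

Each normalized squared error is therefore at most a fixed polynomial in $\|A\|$ times $1+d(x)^2+\sum_ld(x_l)^2$. These two factors are independent and uniformly integrable, so their product is uniformly integrable. Both claims pass to expectations. ∎

### A.7 Proof of Theorem 4

For fixed $\nu$, the penalized problem satisfies Assumption 1, with constants that depend on $\nu$. The conjugate of its loss is the support function of $\mathcal C(x)$ plus $\frac\nu2\|y\|^2$. Let $(z_\nu^\star,y_\nu^\star)$ be its solution, and let $\mu$ denote the strong convexity constant of $g$. Monotonicity of the optimality conditions of the constrained problem gives

$$\mu\|z_\nu^\star-z^\star\|^2\le\nu\langle y_\nu^\star,\,y^\star-y_\nu^\star\rangle\le\tfrac\nu4\|y^\star\|^2\le\tfrac\nu4C^2n.$$

Theorems 2 and 3, applied to the penalized problem, give

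$$\|\hat z_\nu-z_\nu^\star\|\le\sqrt{1+1/N}\,\|\hat z-z_\nu^\star\|+o_P(\sqrt n).$$

The triangle inequality proves the claim for any $\nu$ with $(1+\sqrt2)\,C\sqrt{\nu/(4\mu)}<\gamma$. ∎

### A.8 Proof of Theorem 5

Let $E(\theta,x)=\|z_\theta^K(x)-z^\star(x)\|/\sqrt n$. Given $A$ and $x_1$, Appendix A.1 shows that $E(\theta,\cdot)$ is $O(n^{-1/2})$-Lipschitz. Assumption 1(d) then gives $E(\theta,x)-E(\theta,x_2)=o_P(1)$ for each $\theta$.

By the resolvent bounds, this difference is Lipschitz in $\theta$, with a constant that is bounded in probability. The net argument makes the estimate uniform over $[0,\Lambda]^{2K+2}$.

By Theorem 1, this box contains the constant schedule $\theta^\star$ given by (5). Hence

$$E(\hat\theta,x)\le E(\hat\theta,x_2)+o_P(1)\le E(\theta^\star,x_2)+o_P(1)=\sqrt{2\varepsilon_K}+o_P(1),$$

where the last step is Theorem 3(i) with $N=1$. ∎
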